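# Short Proofs of Second-Order Characterizations in Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give simpler proofs of the two central results of Haeser and Ramos on constraint qualifications for the basic second-order condition, in their setting of finite-dimensional nonlinear programs with twice continuously differentiable data. The first result describes the second-order normal cone by gradient–Hessian pairs of objective functions. We write the required objective as a quadratic plus one series of powers of the norm, with no smoothing lemma and no integration. The second result identifies the weakest constraint qualification for the basic second-order condition. We show that it does not need that construction, because quadratic objectives suffice.

**Keywords** Nonlinear optimization · Constraint qualifications · Second-order optimality conditions · Second-order normal cone

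**Mathematics Subject Classification** 90C30 · 90C46

## 1 Introduction

An optimality condition written with Lagrange multipliers may fail at a minimizer unless the constraints satisfy a constraint qualification (CQ). It is therefore natural to ask for the weakest CQ under which the condition is necessary for every objective function. For the Karush/Kuhn–Tucker conditions, Gould and Tolle [1] showed that the answer is Guignard's CQ [2]. The delicate step is to produce enough objective functions that are minimized at the given point.

Haeser and Ramos [3] answered the same question for the basic second-order optimality condition (BSOC). They first show that every element of a second-order normal cone is, up to sign, the gradient–Hessian pair of a $C^2$ function with a constrained global minimum at the given point [3, Theorem 3.4]. From this they deduce that the weakest CQ for BSOC is the inclusion of that cone in a polar pairing of linearized cones [3, Theorem 4.1].

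The first theorem has a counterpart in the theory of viscosity solutions, where semijets are represented by $C^2$ test functions. The local statement is left as an exercise in [4, Remarks 2.3], and proofs can be found in [5, Chapter 2] and [6, Proposition 2.6]. These proofs, like the one in [3], bound the remainder by a function of the radius and then regularize that function by integration.

In this paper, we prove both theorems in full without any regularization. For the first, we add up functions $\|x\|^{2+\alpha}$, which are already of class $C^2$. For the second, we perturb a quadratic by $\varepsilon\|x\|^2$ and let $\varepsilon\downarrow0$. Apart from elementary calculus, the only result we quote is Farkas' lemma.

Section 2 fixes the notation and gives two lemmas. Section 3 treats the second-order normal cone, and Sect. 4 treats the weakest CQ for BSOC and its directional version. Concluding remarks are in Sect. 5.

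## 2 Basic Definitions

We keep the notation of [3]. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The space $\mathrm{Sym}(n)$ of symmetric matrices carries the operator norm, and $I$ is the identity. The polar of a cone $\mathcal K$ is $\mathcal K^\circ:=\{v:\langle v,y\rangle\le0\ \forall y\in\mathcal K\}$.

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E,\qquad g_j(x)\le0,\ j\in\mathcal I, \tag{1}
$$

where $\mathcal E=\{1,\dots,m\}$, $\mathcal I=\{1,\dots,p\}$, and $f,h_i,g_j:\mathbb R^n\to\mathbb R$ are of class $C^2$. The feasible set $\Omega$ and a point $\bar x\in\Omega$ are fixed, while $f$ varies.

Let $L(x;\lambda,\mu):=f(x)+\sum_i\lambda_ih_i(x)+\sum_j\mu_jg_j(x)$. The set $\Lambda(\bar x)$ of Lagrange multipliers consists of the pairs $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ with $\nabla_xL(\bar x;\lambda,\mu)=0$ and $\mu_jg_j(\bar x)=0$ for all $j$. For $d\in\mathbb R^n$, put

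$$
A(\bar x):=\{j\in\mathcal I:g_j(\bar x)=0\},\qquad A(\bar x,d):=\{j\in A(\bar x):\langle\nabla g_j(\bar x),d\rangle=0\}.
$$

The linearized cone and the critical cone are

$$
\begin{aligned}
L_1(\bar x)&:=\{d:\langle\nabla h_i(\bar x),d\rangle=0,\ i\in\mathcal E;\ \ \langle\nabla g_j(\bar x),d\rangle\le0,\ j\in A(\bar x)\},\\
C(\bar x)&:=\{d\in L_1(\bar x):\langle\nabla f(\bar x),d\rangle\le0\}.
\end{aligned}
$$

**Definition 2.1** Consider problem (1) at $\bar x$.

1. *BSOC* holds if $\Lambda(\bar x)\ne\emptyset$ and, for each $d\in C(\bar x)$, some $(\lambda,\mu)\in\Lambda(\bar x)$ satisfies $\langle\nabla^2_{xx}L(\bar x;\lambda,\mu)d,d\rangle\ge0$.
2. Given $d\in\mathbb R^n$, *BSOC($d$)* holds if some $(\lambda,\mu)\in\Lambda(\bar x)$ satisfies this inequality and has $\mu_j=0$ for all $j\notin A(\bar x,d)$.

We need two lemmas. The first is Farkas' lemma; see [7, Lemma 6.45].

**Lemma 2.1** *For finitely many vectors $a_i,b_j\in\mathbb R^s$, the polar of $\{y:\langle a_i,y\rangle=0\ \forall i;\ \langle b_j,y\rangle\le0\ \forall j\}$ is the set of vectors $\sum_i\lambda_ia_i+\sum_j\mu_jb_j$ with $\lambda_i\in\mathbb R$ and $\mu_j\ge0$.*

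**Lemma 2.2** *For any sequence $(\alpha_k)$ in $]0,1]$, the function*

$$
\psi(x):=\sum_{k=1}^\infty2^{-k}\|x\|^{2+\alpha_k}
$$

*is of class $C^2$ on $\mathbb R^n$, and its value, gradient and Hessian vanish at $0$.*

*Proof* Let $u(x):=\|x\|^{2+\alpha}$ with $0<\alpha\le1$. For $x\ne0$,

$$
\nabla u(x)=(2+\alpha)\|x\|^\alpha x,\qquad \nabla^2u(x)=(2+\alpha)\|x\|^\alpha\Big(I+\alpha\frac{xx^T}{\|x\|^2}\Big).
$$

As $x\to0$, both $u(x)$ and $\nabla u(x)$ are $o(\|x\|)$, and $\nabla^2u(x)\to0$. Hence $u$ is $C^2$, with zero value, gradient and Hessian at $0$. For $R\ge1$, all three are bounded by $6R^3$ on the ball $\|x\|\le R$, independently of $\alpha$. The series and its first two termwise derivatives therefore converge uniformly on bounded sets, which gives the claim. □

## 3 The Second-Order Normal Cone

For $(w,W)\in\mathbb R^n\times\mathrm{Sym}(n)$, write

$$
q(x):=\langle w,x-\bar x\rangle+\tfrac12\langle W(x-\bar x),x-\bar x\rangle.
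$$

The *second-order normal cone* $N_2(\bar x)$ of [3] is the set of pairs for which $\limsup q(x)/\|x-\bar x\|^2\le0$ as $x\to\bar x$ in $\Omega$. Explicitly,

$$
\forall\varepsilon>0\ \ \exists\delta>0:\quad q(x)\le\varepsilon\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ with }\|x-\bar x\|\le\delta. \tag{2}
$$

In the language of [4], this is the second-order subjet of the zero function relative to $\Omega$. One half of its description is immediate.

**Proposition 3.1** *If $\bar x$ is a local minimizer of a $C^2$ function $f$ over $\Omega$, then $(-\nabla f(\bar x),-\nabla^2f(\bar x))\in N_2(\bar x)$.*

*Proof* For this pair, Taylor's formula gives $q(x)=f(\bar x)-f(x)+o(\|x-\bar x\|^2)$. Since $f(\bar x)-f(x)\le0$ for $x\in\Omega$ near $\bar x$, (2) follows. □

For the converse, the proof in [3] takes the supremum of $q$ over the feasible points of a ball of radius $t$, modifies it for large $t$, and divides it by $t$. It then applies a first-order smoothing lemma [8, Lemma 1.29], takes an integral average, and composes the result with the norm. The proof in [6] likewise quotes a smoothing lemma and integrates once more.

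We replace these steps by one observation. For small $\alpha>0$, the function $\|x\|^{2+\alpha}$ has zero Hessian at the origin, yet it exceeds $\frac12\|x\|^2$ outside a very small ball. This yields [3, Theorem 3.4].

**Theorem 3.1** *Let $\bar x\in\Omega$ and $(w,W)\in\mathbb R^n\times\mathrm{Sym}(n)$. Then $(w,W)\in N_2(\bar x)$ if and only if $\bar x$ is a global minimizer over $\Omega$ of some $C^2$ function $f:\mathbb R^n\to\mathbb R$ with $-\nabla f(\bar x)=w$ and $-\nabla^2f(\bar x)=W$. In that case, $f$ can be chosen so that $\bar x$ is its only global minimizer over $\Omega$.*

*Proof* The "if" part is Proposition 3.1. Conversely, let $(w,W)\in N_2(\bar x)$, and translate so that $\bar x=0$.

There is $M>0$ with $q(x)\le M\|x\|^2$ on all of $\Omega$: take $M:=1+\|w\|/\delta+\|W\|$, where $\delta$ corresponds to $\varepsilon=1$ in (2). The ball $\{x:\|x\|^\alpha\le\frac12\}$ has radius $2^{-1/\alpha}$, which tends to $0$ as $\alpha\downarrow0$. By (2), for each $k\ge1$ we can thus choose $\alpha_k\in\,]0,1]$ such that

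$$
q(x)\le2^{-k}M\|x\|^2\quad\text{for all }x\in\Omega\text{ with }\|x\|^{\alpha_k}\le\tfrac12. \tag{3}
$$

Define

$$
f(x):=-q(x)+4M\sum_{k=1}^\infty2^{-k}\|x\|^{2+\alpha_k}. \tag{4}
$$

By Lemma 2.2, $f$ is $C^2$, with $f(0)=0$, $-\nabla f(0)=w$ and $-\nabla^2f(0)=W$.

Let $x\in\Omega\setminus\{0\}$. If $q(x)\le0$, then clearly $f(x)>0$. Otherwise, there is $k\ge1$ with

$$
2^{-k}M\|x\|^2<q(x)\le2^{1-k}M\|x\|^2.
$$

The left inequality and (3) force $\|x\|^{\alpha_k}>\frac12$. Keeping only the $k$th term of the series, we get

$$
f(x)>-q(x)+2^{1-k}M\|x\|^2\ge0.\qquad\square
$$

The proof does not use the description of $\Omega$ by constraints, so it applies to any set containing $\bar x$.

**Remark 3.1** In general, the series in (4) cannot be replaced by a finite sum. Let $\varphi(t):=\sum_{k\ge1}2^{-k}|t|^{2+1/k}$, and consider the constraint $x_2-\varphi(x_1)\le0$ in $\mathbb R^2$. By Lemma 2.2, this constraint is $C^2$ and $((0,1),0)\in N_2(0)$. Suppose that $f(x)=-x_2+O(\|x\|^{2+\alpha})$ for some $\alpha>0$, and fix $k>1/\alpha$. For small $t>0$,

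$$
f(t,\varphi(t))\le-2^{-k}t^{2+1/k}+O(t^{2+\alpha})<0=f(0),
$$

so the origin is not a local minimizer of $f$.

## 4 The Weakest Constraint Qualification for BSOC

We recall two more objects from [3]. The *projective linearized second-order tangent set* is the polyhedral cone

$$
L_2^{proj}(\bar x,d):=\left\{(z,r)\in\mathbb R^n\times\mathbb R_+:
\begin{array}{l}
\langle\nabla h_i(\bar x),z\rangle+r\langle\nabla^2h_i(\bar x)d,d\rangle=0,\ \ i\in\mathcal E,\\
\langle\nabla g_j(\bar x),z\rangle+r\langle\nabla^2g_j(\bar x)d,d\rangle\le0,\ \ j\in A(\bar x,d)
\end{array}\right\}.
$$

The *polar pairing* $[L_1(\bar x),L_2^{proj}(\bar x,\cdot)]$ consists of the pairs $(w,W)$ such that $w\in L_1(\bar x)^\circ$ and, for each $d\in L_1(\bar x)\cap w^\perp$,

$$
\langle w,z\rangle+r\langle Wd,d\rangle\le0\quad\text{for all }(z,r)\in L_2^{proj}(\bar x,d). \tag{5}
$$

The next proposition rewrites BSOC in these terms. It is the duality argument of [3, Proposition 4.2], which we prove for completeness.

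**Proposition 4.1** *Let $f$ be $C^2$, and set $(w,W):=(-\nabla f(\bar x),-\nabla^2f(\bar x))$.*

*(i) For each $d\in\mathbb R^n$, BSOC($d$) holds at $\bar x$ if and only if (5) holds.*

*(ii) BSOC holds at $\bar x$ if and only if $(w,W)\in[L_1(\bar x),L_2^{proj}(\bar x,\cdot)]$.*

*Proof* (i) Condition (5) says that $(w,\langle Wd,d\rangle)\in L_2^{proj}(\bar x,d)^\circ$. By Lemma 2.1, this holds exactly when there are $\lambda_i\in\mathbb R$, $\mu_j\ge0$ and $\beta\ge0$, the last for the constraint $-r\le0$, such that

$$
\begin{aligned}
w&=\sum_{i\in\mathcal E}\lambda_i\nabla h_i(\bar x)+\sum_{j\in A(\bar x,d)}\mu_j\nabla g_j(\bar x),\\
\langle Wd,d\rangle&=\sum_{i\in\mathcal E}\lambda_i\langle\nabla^2h_i(\bar x)d,d\rangle+\sum_{j\in A(\bar x,d)}\mu_j\langle\nabla^2g_j(\bar x)d,d\rangle-\beta.
\end{aligned}
$$

With $\mu_j:=0$ for $j\notin A(\bar x,d)$, these equations read $(\lambda,\mu)\in\Lambda(\bar x)$ and $\langle\nabla^2_{xx}L(\bar x;\lambda,\mu)d,d\rangle=\beta\ge0$. This is BSOC($d$).

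(ii) By Lemma 2.1, $\Lambda(\bar x)\ne\emptyset$ if and only if $w\in L_1(\bar x)^\circ$. Both sides of (ii) require this, so we may assume it. Then $C(\bar x)=L_1(\bar x)\cap w^\perp$. For $d$ in this cone and any $(\lambda,\mu)\in\Lambda(\bar x)$,

$$
0=\langle w,d\rangle=\sum_{j\in A(\bar x)}\mu_j\langle\nabla g_j(\bar x),d\rangle.
$$

No term is positive, so $\mu_j=0$ for all $j\notin A(\bar x,d)$. Hence BSOC is equivalent to the validity of BSOC($d$) for all $d\in L_1(\bar x)\cap w^\perp$, and (i) completes the proof. □

In [3], the weakest CQ is now obtained by realizing each element of $N_2(\bar x)$ exactly. It is enough, however, to match the gradient exactly and the Hessian approximately, and a quadratic does this. We borrow this perturbation from viscosity theory, where it is the usual way to pass between semijets and quadratic test functions; compare [4, Remarks 2.7] and [9, Sect. 2.3]. The equivalence of (a) and (c) below is [3, Theorem 4.1].

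**Theorem 4.1** *For the constraints of (1) and $\bar x\in\Omega$, the following are equivalent:*

*(a) BSOC holds at $\bar x$ for every $C^2$ function having $\bar x$ as a local minimizer over $\Omega$;*

*(b) BSOC holds at $\bar x$ for every polynomial of degree at most two having $\bar x$ as a strict local minimizer over $\Omega$;*

*(c) $N_2(\bar x)\subseteq[L_1(\bar x),L_2^{proj}(\bar x,\cdot)]$.*

*Proof* Clearly (a) implies (b), and (c) implies (a) by Propositions 3.1 and 4.1(ii).

Assume (b), and let $(w,W)\in N_2(\bar x)$. By (2), for each $\varepsilon>0$ the point $\bar x$ is a strict local minimizer over $\Omega$ of

$$
f_\varepsilon(x):=-q(x)+\varepsilon\|x-\bar x\|^2. \tag{6}
$$

We have $-\nabla f_\varepsilon(\bar x)=w$ and $-\nabla^2f_\varepsilon(\bar x)=W-2\varepsilon I$. Proposition 4.1(ii) gives $w\in L_1(\bar x)^\circ$ and, for each $d\in L_1(\bar x)\cap w^\perp$,

$$
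\langle w,z\rangle+r\langle Wd,d\rangle\le2\varepsilon r\|d\|^2\quad\text{for all }(z,r)\in L_2^{proj}(\bar x,d). \tag{7}
$$

The sets over which $d$ and $(z,r)$ range do not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ gives (5), and hence (c). □

The same argument gives the directional result [3, Theorem 4.2], which uses the cone

$$
N_2(\bar x,d):=\{(w,\langle Wd,d\rangle):(w,W)\in N_2(\bar x),\ w\perp d\}.
$$

In accordance with this definition and with [3, Remark 3.1], we read the requirement there that $d$ be critical for $f$ as $\langle\nabla f(\bar x),d\rangle=0$.

**Theorem 4.2** *Let $\bar x\in\Omega$ and $d\in\mathbb R^n$. The inclusion $N_2(\bar x,d)\subseteq L_2^{proj}(\bar x,d)^\circ$ holds if and only if BSOC($d$) holds at $\bar x$ for every $C^2$ function $f$ that has $\bar x$ as a local minimizer over $\Omega$ and satisfies $\langle\nabla f(\bar x),d\rangle=0$.*

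*Proof* The inclusion says that (5) holds for all $(w,W)\in N_2(\bar x)$ with $w\perp d$. By Propositions 3.1 and 4.1(i), it implies BSOC($d$) for every $f$ as in the statement. Conversely, take such a pair $(w,W)$. The functions (6) have $\bar x$ as a local minimizer and satisfy $\langle\nabla f_\varepsilon(\bar x),d\rangle=0$, so BSOC($d$) holds for them. Proposition 4.1(i) gives (7), and letting $\varepsilon\downarrow0$ gives (5). □

## 5 Conclusions

The two characterizations of Haeser and Ramos can be proved independently of each other, and neither needs a smoothing procedure. The weakest CQ for BSOC follows from Taylor's formula, Farkas' lemma and the quadratics (6). In particular, if BSOC fails at a local minimizer for some $C^2$ objective, then it fails there for a polynomial of degree at most two that has the same point as a strict local minimizer.

The exact description of the second-order normal cone follows from formula (4), in which a single term of the series dominates $q$ at each feasible point. Weighted series of powers of norms are a familiar tool, for instance in the variational principle of Borwein and Preiss [10], where the exponent is fixed and the centers vary. In (4), the center is fixed and the exponents vary. We are not aware of an earlier use of this choice to realize second-order normals or semijets.

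## References

1. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
2. Guignard, M.: Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space. SIAM J. Control **7**, 232–241 (1969)
3. Haeser, G., Ramos, A.: New constraint qualifications with second-order properties in nonlinear optimization. J. Optim. Theory Appl. (2019). https://doi.org/10.1007/s10957-019-01603-x
4. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. **27**, 1–67 (1992)
5. Koike, S.: A Beginner's Guide to the Theory of Viscosity Solutions. MSJ Memoirs, vol. 13. Mathematical Society of Japan, Tokyo (2004)
6. Cannarsa, P., Frankowska, H., Scarinci, T.: Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. arXiv:1408.5354 (2014)
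7. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (2009)
8. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
9. Payne, K.R., Redaelli, D.F.: A primer on semiconvex functions in general potential theories. arXiv:2303.14477 (2023)
10. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. **303**, 517–527 (1987)
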